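# Minimax regret of treatment rules learned from fused trials with a missing effect modifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment rule assigns treatment according to a patient's characteristics. One randomized trial is seldom large enough to learn a good rule, so trials are often fused, even when one of them did not record an important effect modifier. We ask how much such an incomplete trial is worth. For every class of rules and a discrete missing modifier, we determine the minimax regret up to a constant that depends only on the modifier's number of levels. The answer involves a new quantity, the ambiguity dimension, which measures the part of the class that must be learned from the complete trial. We allow the missing modifier to be distributed differently in the two trials. The resulting bias is the product of that shift and the approximation error of the class, and this product cannot be improved. One estimator therefore attains the full benefit of fusion if either the trial populations agree, or they overlap and the class contains the optimal rule. We extend the results, up to logarithms, to continuous modifiers and margin conditions, and apply them to classes of rules for treating opioid use disorder.

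## 1. Introduction

The treatment that works best on average need not work best for a given patient. The optimal dynamic treatment rule (ODTR) uses effect modifiers to give each patient the treatment with the best expected outcome (Murphy, 2003). An estimated rule is usually judged by its regret, the loss in expected outcome relative to the best rule in a prespecified class. With one trial of size $n$ and a class of Vapnik–Chervonenkis (VC) dimension $p$, the minimax regret has order $\sqrt{p/n}$ (Kitagawa and Tetenov, 2018; see also Athey and Wager, 2021).

Fusing trials increases the sample size, but trials rarely record the same variables. Williams, Rudolph and Díaz (2025) showed how to estimate the ODTR when one trial omits a discrete modifier. Their method estimates a conditional proxy effect (CPE) with the same sign as the conditional treatment effect. It assumes that the modifier has the same conditional distribution in both trials, which cannot be checked directly. To evaluate the fitted rule, they call a patient's decision *decisive* if it is the same at every value of the missing modifier, and *ambiguous* otherwise.

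We show that this distinction determines what the incomplete trial can contribute to any method. Suppose that trial has $N$ patients. Then the minimax regret has order

$$
r=\min\left\{1,\ \sqrt{\frac pn},\ \sqrt{\frac qn}+\Lambda\sqrt{\frac pN}+(\Lambda^2-1)\delta\right\}. \tag{1}
$$

Here $q$ measures the complexity of the ambiguous decisions, $\Lambda$ bounds the density ratio between the trial populations, and $\delta$ is the approximation error of the class.

The closest minimax results concern classification. Sell, Berrett and Cannings (2024) obtained rates with missing features under smoothness and ANOVA restrictions. They require the regression on the observed features to be the same across missingness patterns, which generally fails when an unmeasured modifier shifts. Hanneke and Kpotufe (2019) studied transfer for general VC classes with all features observed. In their setting the optimal rate is attained by discarding one sample, whereas in ours the fused trials can be consistent when neither is alone. In causal inference, Colnet et al. (2022) gave a sensitivity analysis for average effects with a missing modifier, and Asiaee and Pal (2026) developed Bayesian borrowing under covariate mismatch. To our knowledge, the minimax regret for a general class of rules was not known even when the two populations are identical.

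### 1.1 Motivating application

Williams et al. (2025) studied the choice between buprenorphine-naloxone (BUP-NX) and extended-release naltrexone (XR-NTX) for opioid use disorder. Housing status, their most influential modifier, was recorded in the trial CTN0051 but not in CTN0030. An analyst planning such a study needs to know which kinds of rules can benefit from the second trial, and whether the benefit survives if homelessness was more common in one trial than in the other. We return to these questions in §3.

## 2. Learning a rule when one trial omits a modifier

### 2.1 Notation

The *complete* trial, $S=1$, provides $n\ge2$ i.i.d. observations of $(W,X,V,A,Y)$. The independent *incomplete* trial, $S=0$, provides $N\ge2$ i.i.d. observations of $(W,X,A,Y)$. The treatment $A$ and outcome $Y$ are binary, $Y=1$ is favorable, and $Y_a$ denotes a counterfactual outcome. The modifiers $X$ and $V$ are the $\mathbf V_1$ and $V_2$ of Williams et al. (2025), and $W$ is a real vector of covariates that rules do not use. We write $P_s$ for the law of $(W,X,V)$ in trial $s$ and $E_s$ for expectation in that trial. The symbol $\mathbb E$ averages over the data and any randomization of an estimator.

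A rule is a function $d(x,v)\in\{0,1\}$. We fix a class $\mathcal D$ of rules with VC dimension $p<\infty$, taken to be countable to avoid measurability questions. The value of a rule and its regret in the population of the complete trial are

$$
\Psi_s(d)=E_s[Y_d-Y_0],\qquad R(d)=\sup_{d'\in\mathcal D}\Psi_1(d')-\Psi_1(d).
$$

Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change between lines.

### 2.2 Finding a measure of complexity

A rule $d$ is *decisive* at $x$ if $d(x,\cdot)$ is constant, and *ambiguous* at $x$ otherwise.

**Definition 1.** The *ambiguity dimension* $q$ of $\mathcal D$ is the VC dimension of the family of sets

$$
\{(x,v,v'):\ d(x,v)=1,\ d(x,v')=0\},\qquad d\in\mathcal D.
$$

These sets record where a rule is ambiguous and what it recommends there. They discard its decisive recommendations. We always have $q\le Cp$ (Supplement S.1), but $q$ can equal one while $p$ is arbitrarily large (§3). We assume $q\ge1$, which excludes only classes whose rules all have the same ambiguous part.

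### 2.3 The minimax regret

Fix $\Lambda\ge1$ and $\delta\in[0,1]$. Our model consists of all pairs of trials satisfying the following assumptions.

**A1. Randomization.** In each trial, $Y=Y_A$ and $A$ is a fair coin independent of $(W,X,V,Y_0,Y_1)$.

**A2. Common effect.** The function $\Delta(W,X,V)=E_s[Y_1-Y_0\mid W,X,V]$ does not depend on $s$.

**A3. Bounded shift.** $\Lambda^{-1}\le dP_1/dP_0\le\Lambda$.

**A4. Approximation.** $\inf_{d\in\mathcal D}\operatorname{gap}(d)\le\delta$, where $\operatorname{gap}(d)=E_1[\max(\Delta,0)]-\Psi_1(d)$.

Assumption A3 allows the law of $V$ given $(W,X)$ to differ between trials, as in the sensitivity model of Nie, Imbens and Wager (2021). Assumption A4 is vacuous when $\delta=1$. It holds with $\delta=0$ if $\mathcal D$ contains the ODTR and $W$ does not alter the sign of the effect. Under A1 and A2, the pseudo-outcome $\Gamma=(2A-1)(2Y-1)\in\{-1,1\}$ has conditional mean $\Delta$, so $\Psi_s(d)=E_s[\Gamma d]$.

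**Theorem 1.** *Let $r$ be as in (1).*

1. *Every estimator, including those that randomize or return rules outside $\mathcal D$, has $\mathbb ER(\hat d)\ge cr$ for some pair of trials satisfying A1–A4. The pair can be chosen so that $(W,X)$ has the same law in both trials.*
2. *If $V$ has $K$ levels, Algorithm 1 below has $\mathbb ER(\hat d)\le C\sqrt{\log K}\,r$ for every pair satisfying A1–A4. The algorithm does not use $\Lambda$ or $\delta$.*

Proofs are in the supplementary materials. For fixed $K$, the theorem has three consequences.

First, when the populations agree, the minimax regret has order

$$
\min\left\{1,\ \sqrt{\frac qn}+\sqrt{\frac p{n+N}}\right\}. \tag{2}
$$

An unlimited incomplete trial is thus worth enlarging the complete trial by a factor of order $p/q$. About $np/q$ incomplete observations already deliver this gain.

Second, (2) also holds when $\delta=0$ and $\Lambda$ is bounded. This is a form of double robustness in which correct specification of the rule class replaces an untestable transport assumption. The shift only reduces the effective size of the incomplete trial from $N$ to $N/\Lambda^2$.

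Third, once $(\Lambda^2-1)\delta$ exceeds $\sqrt{p/n}$, no amount of incomplete data improves the minimax rate.

### 2.4 Estimation

Fix a reference level $v_0$ and write

$$
d(x,v)=h_d(x)+\gamma_d(x,v),\qquad h_d(x)=d(x,v_0). \tag{3}
$$

A simple approach estimates $E_1[\Gamma h_d]$ from the incomplete trial and $E_1[\Gamma\gamma_d]$ from the complete trial, and maximizes the sum. The contrast $\gamma_d$ is a difference of two indicators from Definition 1. When $\Lambda=1$, the standard VC bound therefore gives regret at most $C(\sqrt{q/n}+\sqrt{p/N})$, whatever the range of $V$. When $\Lambda>1$, however, the first estimate can be biased even if $\delta=0$.

We instead use the incomplete trial only to compare rules whose difference does not depend on $V$. Given a *default* $\pi(x)\in\{0,1\}$, define

$$
d^\pi(x,v)=\begin{cases}\pi(x)&\text{if $d$ is decisive at $x$,}\\ d(x,v)&\text{otherwise.}\end{cases}
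$$

Because $d-d^\pi$ is a function of $x$ alone, the incomplete trial identifies $\Psi_0(d)-\Psi_0(d^\pi)$. We do not know where the best rule is decisive, so we need a default that performs well on the decisive set of every rule.

**Lemma 1.** *If $V$ has $K$ levels, there is a randomized default $\hat\pi$, computed from the incomplete trial alone, such that for every $d\in\mathcal D$,*

$$
\mathbb E\big[\Psi_0(d)-\Psi_0(d^{\hat\pi})\big]\le C\sqrt{p\log K/N}.
$$

This is a multi-group learning guarantee (Blum and Lykouris, 2020; Tosh and Hsu, 2022), with decisive sets as the groups. Up to logarithms, stronger guarantees are known (Okoroafor, 2026). We give a direct construction to avoid those logarithms.

The next lemma transfers the comparison to the target population. Related amplification of misspecification by a density ratio is known in regression (Amortila, Cao and Krishnamurthy, 2024).

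**Lemma 2.** *For any rules $d$ and $d'$,*

$$
\Psi_1(d)-\Psi_1(d')\le\Lambda\{\Psi_0(d)-\Psi_0(d')\}+(\Lambda^2-1)\operatorname{gap}(d).
$$

**Algorithm 1 (value search with a learned default).** Split the complete trial in half.

1. Compute $\hat\pi$ from the incomplete trial.
2. On the first half, maximize the sample mean of $\Gamma d'$ over $d'\in\{d^{\hat\pi}:d\in\mathcal D\}$. Separately, maximize it over $d'\in\mathcal D$.
3. Return whichever of the two maximizers has the larger sample value on the second half.

Even when $q$ is comparable to $p$, fusion helps if few patients are ambiguous. Let $\rho(d)=P_1(d\text{ is ambiguous at }X)$, and let $\mathbb P_n$ denote the sample mean over the complete trial.

**Theorem 2.** *Assume A1–A3 and that $V$ has $K$ levels. Let $\varepsilon=q\log(Kn)/n$, and let $\hat d$ maximize*

$$
\mathbb P_n[\Gamma(d'-\hat\pi)]-C_1\sqrt{\varepsilon\,\mathbb P_n|d'-\hat\pi|}
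$$

*over $d'\in\{d^{\hat\pi}:d\in\mathcal D\}$, for a suitable universal constant $C_1$. Then, for every $d\in\mathcal D$,*

$$
\mathbb E[\Psi_1(d)-\Psi_1(\hat d)]\le C\left\{\sqrt{\rho(d)\varepsilon}+\varepsilon+\Lambda\sqrt{\frac{p\log K}N}\right\}+(\Lambda^2-1)\operatorname{gap}(d).
$$

In the first term, the complete trial behaves as though it had $n/\rho(d)$ patients.

### 2.5 Continuous modifiers and faster rates

Our second algorithm allows $V$ to be continuous or multivariate, and it always returns a member of $\mathcal D$.

**Algorithm 2 (nested value search).** Split the complete trial in half.

1. Group together the rules whose contrasts $\gamma_d$ agree at every observation in the first half.
2. From each group, select a rule maximizing the sample mean of $\Gamma h_d$ in the incomplete trial.
3. Return the selected rule with the largest sample mean of $\Gamma d$ on the second half.

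Faster rates require a margin condition (Tsybakov, 2004), with parameters $\alpha>0$ and $M\ge1$.

**A5. Margin.** Some rule in $\mathcal D$ has zero gap, and $P_1(|\Delta|\le t)\le Mt^\alpha$ for all $t>0$.

**Theorem 3.** *Let $\varepsilon_1=q\log n/n$, $\varepsilon_0=p\log N/N$ and $\kappa=(1+\alpha)/(2+\alpha)$. Assume A1–A4.*

1. *Algorithm 2 has $\mathbb ER(\hat d)\le C\{\sqrt{\varepsilon_1}+\Lambda^2\varepsilon_1+\Lambda\sqrt{\varepsilon_0}\}+(\Lambda^2-1)\delta$.*
2. *Under A5, it has $\mathbb ER(\hat d)\le C_{\alpha,M,\Lambda}(\varepsilon_1^\kappa+\varepsilon_0^\kappa)$.*
3. *If $N\ge n$ and $q>100$, every estimator has $\mathbb ER(\hat d)\ge c_\alpha\min\{1,(q/n)^\kappa+(p/N)^\kappa\}$ for some pair of trials that satisfies A5 and has $P_0=P_1$.*

The same two dimensions thus govern the faster rates. Algorithm 2 attains them up to logarithms without any tuning parameter.

## 3. Application to treatment rules for opioid use disorder

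### 3.1 Which classes benefit from fusion

Let $V=1$ indicate that a patient is unhoused, let $A=1$ denote XR-NTX, and let $Y=1$ denote absence of relapse. Let $\mathcal H$ be a rich class of binary functions of $x$, and write $\operatorname{vc}$ for VC dimension.

*Gated rules.* Suppose housing decides treatment within a subgroup, and the other modifiers decide it elsewhere:

$$
d(x,v)=g(x)v+\{1-g(x)\}h(x),\qquad g\in\mathcal G,\ h\in\mathcal H,
$$

where $0\in\mathcal G$. The sets in Definition 1 are $\{(x,1,0):g(x)=1\}$, so $q=\operatorname{vc}(\mathcal G)$, while $p\ge\operatorname{vc}(\mathcal H)$. If the gate is a one-sided threshold on withdrawal severity, then $q=1$. By (2), the regret vanishes when $1\ll n\ll p\ll N$. In this regime the complete trial alone is too small, and the incomplete trial alone cannot identify the gate.

*Housing-first rules.* Suppose every unhoused patient receives XR-NTX, so that $d(x,v)=\max\{v,h(x)\}$. The role of housing is fixed in advance, yet the rule is ambiguous exactly where $h=0$. Hence $q=p=\operatorname{vc}(\mathcal H)$, and fusion cannot improve the minimax rate.

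*Linear rules.* Let $d(x,v)=\mathbb 1(b_0+b^\top x+b'v>0)$, with $x\in\mathbb R^k$ and rational coefficients. Then $p\le k+2$. Taking $b'$ large shows that $q\ge k+1$, so again the minimax rate does not improve.

For the last two classes, Theorem 2 still gives a gain when ambiguity is rare. For illustration, the rule fitted by Williams et al. (2025) was ambiguous for 22% of CTN0030 participants.

### 3.2 A shift in housing status

Suppose there are no other covariates, $P_1(V=1)=1/2$ and $P_0(V=1)=1/4$. Let the success probability be $1/2$ under $A=0$. Under $A=1$, let it be $1/10$ when $V=0$ and $3/5$ when $V=1$. The ODTR is $d(v)=v$. With $\mathcal D$ the class of all four rules, $\Lambda=2$ and $\delta=0$, so Algorithms 1 and 2 are consistent.

The identification formula for the CPE is $\mathsf b(1,v)\mathsf m(1)-\mathsf b(0,v)\mathsf m(0)$. Here $\mathsf b(a,v)=\Pr(V=v\mid Y=1,A=a,S=1)$, and $\mathsf m(a)$ is the pooled success probability in arm $a$. If $N\ge n$, the formula is at most $\frac67\cdot\frac{23}{80}-\frac14<0$ at both values of $v$. The resulting rule gives nobody XR-NTX and has regret $1/20$, however large the trials are. The transport assumption is therefore needed for the CPE, although it is not needed to attain the optimal rate.

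### 3.3 An incomplete trial with one medication

Both arms of CTN0030 received BUP-NX, and this limits its contribution.

**Proposition 1.** *Modify A1 so that everyone in the incomplete trial receives $A=0$. Then the minimax regret has order $\min\{1,\sqrt{p/n}\}$ for all $N$, $\Lambda$ and $\delta$.*

Such a trial may improve constants. Improving the worst-case rate requires data on both medications.

## 4. Discussion

We determined how much a trial that omits an effect modifier can contribute to learning a treatment rule. It can supply the recommendations for decisive patients. In the worst case, the complete trial must determine who is ambiguous and how to treat them, at a cost measured by the ambiguity dimension.

### 4.1 Implications of the assumptions

Assumption A2 is substantive, since an unrecorded difference in how treatment was delivered could violate it. Assumption A3 combines measured and unmeasured shift. If the density ratio of $(W,X)$ is known and bounded, rejection sampling of the incomplete trial removes the measured part at the cost of a constant fraction of its observations. The parameter $\Lambda$ then describes only the missing modifier, and $\Lambda=1$ corresponds to the transport assumption of Williams et al. (2025).

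The gap in A4 includes any benefit forgone by excluding $W$ from the rule. Our lower bound on the product term uses such effect modification when $1<\Lambda<4$. The other lower bounds use $W$ only to label strata.

### 4.2 Limitations

Our results concern rates, and we have not optimized constants or studied finite-sample performance. The algorithms search exhaustively and can be computationally expensive. When $\Lambda>1$, we do not know whether the factor $\sqrt{\log K}$ in Theorem 1 can be reduced, and our bounds for continuous modifiers match only up to logarithms and for bounded $\Lambda$.

## Supplementary materials

### S.1 Standard tools

**F1 (Sauer's lemma; Haussler, 1995).** A binary class $\mathcal F$ of VC dimension at most $k\ge1$ has at most $(t+1)^k$ restrictions to $t$ points, and at most $(et/k)^k$ if $t\ge k$. These restrictions can be covered by $(e/u)^{Ck}$ Hamming balls of radius $ut$, for $0<u\le1$.

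Suppose that each value of a binary function $g_f$ is determined by the values of $f\in\mathcal F$ at $j$ points, where the points and the manner of determination do not depend on $f$. If $\{g_f\}$ shatters $t\ge k$ points, then $2^t\le(ejt/k)^k$. Its VC dimension is therefore at most $Ck\log(2j)$. Taking $j=2$ gives $q\le Cp$.

**F2 (Dudley's bound; Boucheron, Lugosi and Massart, 2013, Chapter 13).** Let $(Z_u)$ be a centered process indexed by a finite set of words of length $t$ that satisfies the covering bound in F1. If each increment is sub-Gaussian with variance proxy at most $C$ times the Hamming distance, then $\mathbb E\max_uZ_u\le C\sqrt{kt}$.

By symmetrization, the sample means of $\Gamma d$ over a class of VC dimension at most $k$ have expected uniform error at most $C\sqrt{k/t}$, where $t$ is the sample size. The same bound holds for the expected regret of their maximizer.

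**F3 (relative deviations; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).** Suppose a class of $\{-1,0,1\}$-valued functions has at most $L$ restrictions to any $2t$ points, and let $\zeta=\log(2tL)/t$. With probability at least $1-1/t$, every $f$ in the class satisfies

$$
|\mathbb P_tf-Ef|\le C\Big\{\sqrt{\zeta\min(E|f|,\mathbb P_t|f|)}+\zeta\Big\}.
$$

This follows by applying the cited theorem to the sets $\{f=1\}$ and $\{f=-1\}$.

**F4 (Assouad's lemma; Tsybakov, 2009, Chapter 2).** Let laws of the data be indexed by $\sigma\in\{-1,1\}^m$. Suppose the Kullback–Leibler (KL) divergence is at most $1/2$ whenever two indices differ in one coordinate. For uniform $\sigma$, any estimator of any coordinate errs with probability at least $1/4$.

### S.2 Proof of Lemma 1

Let $u_d(x)=\min_vd(x,v)+\max_vd(x,v)-1$. This is zero where $d$ is ambiguous and $2d-1$ where it is decisive. Hence

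$$
d-d^\pi=\tfrac12\{u_d-|u_d|(2\pi-1)\}. \tag{4}
$$

Fix $x_1,\dots,x_N$, and let $\mathcal U$ be the finite set of words $(u_d(x_t))_{t\le N}$. By F1, the classes $\{\min_vd\}$ and $\{\max_vd\}$ have VC dimension at most $Cp\log K$. Thus $\mathcal U$ satisfies the covering bound with $k=Cp\log K$.

*A forecasting game.* We use minimax duality as in Abernethy et al. (2009). In round $t$, a forecaster chooses $a_t\in[-1,1]$ and then sees $y_t\in\{-1,1\}$. Let $\ell_t(a)=(u_t-|u_t|a)_{u\in\mathcal U}$. For $z\in\mathbb R^{\mathcal U}$, define

$$
G_N(z)=\max_uz_u,\qquad G_{t-1}(z)=\min_{a\in[-1,1]}\max_{y=\pm1}G_t\{z+y\ell_t(a)\}.
$$

The forecaster plays a minimizer at $z=\sum_{j<t}y_j\ell_j(a_j)$. This ensures that, for every sequence $(y_t)$,

$$
\max_u\sum_ty_t(u_t-|u_t|a_t)\le G_0(0). \tag{5}
$$

*The value of the game.* Each $G_t$ is finite and convex, because $\ell_t$ is affine and partial minimization preserves convexity. The minimax theorem therefore gives $\mu_t(z)\in[-1,1]$ such that a random sign $y$ with this mean satisfies

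$$
G_{t-1}(z)\le\mathbb E\,G_t\{z+y\ell_t(a)\}\quad\text{for all }a\in[-1,1].
$$

Define an auxiliary process starting from $\tilde z_0=0$. Set $\tilde\mu_t=\mu_t(\tilde z_{t-1})$ and $\tilde a_t=\operatorname{sign}(\tilde\mu_t)$. Draw a sign $\tilde y_t$ with conditional mean $\tilde\mu_t$, and put $\tilde z_t=\tilde z_{t-1}+\tilde y_t\ell_t(\tilde a_t)$. Iterating the last inequality and using $\tilde\mu_t(u_t-|u_t|\tilde a_t)\le0$ gives

$$
G_0(0)\le\mathbb E\,G_N(\tilde z_N)\le\mathbb E\max_u\sum_t(\tilde y_t-\tilde\mu_t)(u_t-|u_t|\tilde a_t).
$$

The difference between the sums for $u$ and $u'$ is a martingale. Its increments are bounded by 4 and vanish when $u_t=u'_t$. The Azuma–Hoeffding inequality and F2 give $G_0(0)\le C\sqrt{Np\log K}$.

*The default.* Let $(X_t,\Gamma_t)_{t\le N}$ come from the incomplete trial. Define $a_t(x)$ as the forecaster's move in round $t$ when the covariates are $X_1,\dots,X_{t-1},x,X_{t+1},\dots,X_N$ and the past signs are $\Gamma_1,\dots,\Gamma_{t-1}$. The function $a_t(\cdot)$ is independent of $(X_t,\Gamma_t)$.

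Independently draw $T$ uniformly from $\{1,\dots,N\}$ and $\xi$ uniformly from $(-1,1)$, and set $\hat\pi(x)=\mathbb 1\{a_T(x)>\xi\}$. The average of $2\hat\pi(x)-1$ over $\xi$ is $a_T(x)$. By (4), independence and (5),

$$
\mathbb E[\Psi_0(d)-\Psi_0(d^{\hat\pi})]=\frac1{2N}\mathbb E\sum_t\Gamma_t\{u_d(X_t)-|u_d(X_t)|a_t(X_t)\}\le C\sqrt{\frac{p\log K}N}.\qquad\square
$$

### S.3 Proof of Lemma 2

Let $f=\Delta(d-d')$, with positive and negative parts $f_+$ and $f_-$. Two applications of A3 give

$$
E_1f\le\Lambda E_0f_+-E_1f_-=\Lambda E_0f+\Lambda E_0f_--E_1f_-\le\Lambda E_0f+(\Lambda^2-1)E_1f_-.
$$

Since $f_-\le\max(\Delta,0)-\Delta d$, we have $E_1f_-\le\operatorname{gap}(d)$. $\square$

### S.4 Proof of Theorem 1: upper bound

For fixed $\pi$, the value $d^\pi(x,v)$ is determined by the $K^2$ indicators $\mathbb 1\{d(x,v')>d(x,v'')\}$. If all of them vanish, it equals $\pi(x)$. Otherwise it equals one exactly when an indicator with $v'=v$ is nonzero. By F1, the class $\{d^\pi:d\in\mathcal D\}$ has VC dimension at most $Cq\log K$.

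Let $\hat d_1$ and $\hat d_2$ be the two maximizers in Step 2. Apply F2 conditionally on $\hat\pi$, then Lemma 2 with $d'=d^{\hat\pi}$, and then Lemma 1. For every $d\in\mathcal D$, this gives

$$
\mathbb E[\Psi_1(d)-\Psi_1(\hat d_1)]\le C\sqrt{\frac{q\log K}n}+C\Lambda\sqrt{\frac{p\log K}N}+(\Lambda^2-1)\operatorname{gap}(d).
$$

As $\Psi_1(d)$ approaches its supremum, the left side tends to $\mathbb ER(\hat d_1)$ and $\operatorname{gap}(d)$ tends to a limit of at most $\delta$. Also, $\mathbb ER(\hat d_2)\le C\sqrt{p/n}$ by F2. Step 3 adds at most $C/\sqrt n$ to the smaller of these bounds, and this is absorbed because $p,q\ge1$. Finally, $R\le1$ always. $\square$

### S.5 Proof of Theorem 1: lower bound

Shattering in Definition 1 does not control what a rule does on a triple outside its set. We need that control to keep the optimal rule in $\mathcal D$. The following lemma is a version of a combinatorial result of Kerr and Li (2007). We prove it by a counting argument in the style of Mendelson and Vershynin (2003).

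**Lemma S1.** *There are $m\ge q/100$ triples $(x_i,v_i,v_i')$, pairs $\beta_i\in\{0,1\}^2\setminus\{(1,0)\}$, and rules $d_\sigma\in\mathcal D$ indexed by $\sigma\in\{-1,1\}^m$, such that*

$$
\big(d_\sigma(x_i,v_i),d_\sigma(x_i,v_i')\big)=\begin{cases}(1,0)&\text{if }\sigma_i=1,\\ \beta_i&\text{if }\sigma_i=-1.\end{cases}
$$

*Proof.* Take $q$ shattered triples and one rule for each subset of them. Record each rule's pairs of values as a word of length $q$ over four letters, writing $*$ for $(1,0)$. This gives a set $F$ of $2^q$ words with distinct sets of starred positions.

A *cube* of $G\subseteq F$ is a set of positions $I$, together with letters $\beta_i\ne*$ for $i\in I$, such that the restrictions of $G$ to $I$ include $\prod_{i\in I}\{*,\beta_i\}$. Let $\nu(G)$ count the cubes. Every nonempty $G$ has the empty cube.

Let $G'$ and $G''$ consist of the words of $G$ having, respectively, $*$ and a letter $b\ne*$ at position $i$. A cube of either set is a cube of $G$ that avoids $i$. A cube of both also extends to position $i$ with the letter $b$. Thus $\nu(G)\ge\nu(G')+\nu(G'')$.

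Suppose $|G|\ge2^{q/2}$, and draw a word uniformly from $G$. By subadditivity of entropy, the indicator of a star at some position has entropy at least half a bit. Its probability then lies in $[0.1,0.9]$. Choosing the most frequent other letter at that position gives $|G'|,|G''|\ge|G|/30$.

Starting from $F$, the sets at depth $j$ of this splitting have size at least $2^{q-5j}$. They can be split again whenever $j\le q/10$, so $\nu(F)>2^{q/10}$. If the largest cube has $m$ positions, then $m\ge1$ and

$$
2^{q/10}<\sum_{j\le m}\binom qj3^j\le(3eq/m)^m.
$$

Hence $q/m<10\log_2(3eq/m)$, which forces $q/m\le100$. $\square$

We now give four families of trials indexed by $\sigma$. In each, $W$ records a uniformly distributed stratum $i$, in which $X=x_i$ and $V\in\{v_i,v_i'\}$. Thus $\Delta$ is well defined even when strata share values of $(x,v)$. The law of the observed covariates does not depend on $\sigma$ in either trial.

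We set $\Pr(Y_a=1\mid W,X,V)=\{1+(2a-1)\Delta\}/2$. An observation is then equivalent to its covariates, $\Gamma$, and an independent fair coin. For random signs with means $\mu,\mu'\in[-1/2,1/2]$, the KL divergence is at most $\frac43(\mu-\mu')^2$.

In every family, $|\Delta|\le1/2$, and flipping $\sigma_i$ changes $\Delta$ only in stratum $i$ and by at most $2\epsilon$. With $m$ strata, the complete trial therefore contributes at most $16n\epsilon^2/(3m)$ to the divergence. This is below $1/4$ whenever $\epsilon\le\frac16\sqrt{m/n}$.

**Family 1: the term $\sqrt{q/n}$.** Use the triples of Lemma S1. Let $P_0=P_1$, with $V$ uniform on $\{v_i,v_i'\}$, and let $\epsilon=\frac16\min\{1,\sqrt{m/n}\}$. Assign the following effects at $(v_i,v_i')$.

| $\beta_i$ | $\sigma_i=1$ | $\sigma_i=-1$ |
|---|---|---|
| $(0,1)$ | $(\epsilon,-\epsilon)$ | $(-\epsilon,\epsilon)$ |
| $(1,1)$ | $(3\epsilon,-\epsilon)$ | $(\epsilon,\epsilon)$ |
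| $(0,0)$ | $(\epsilon,-3\epsilon)$ | $(-\epsilon,-\epsilon)$ |

The rule $d_\sigma$ has zero gap. The average effect in each stratum does not depend on $\sigma$, so the incomplete trial contributes nothing to the divergence. Estimate $\sigma_i$ from the value of $\hat d$ at a level where $(1,0)$ and $\beta_i$ differ. Each error costs at least $\epsilon/(2m)$. By F4, the expected regret averaged over $\sigma$ is at least $\epsilon/8$.

For the remaining families, take $p$ points $(x_i,v_i)$ shattered by $\mathcal D$ and any levels $v_i'\ne v_i$. Choose $d_\sigma\in\mathcal D$ with $d_\sigma(x_i,v_i)=\mathbb 1(\sigma_i=1)$, and estimate $\sigma_i$ by $2\hat d(x_i,v_i)-1$.

**Family 2: the term $\Lambda\sqrt{p/N}$.** In stratum $i$, let $V=v_i$ with probability $\Lambda/(\Lambda+1)$ under $P_1$ and $1/(\Lambda+1)$ under $P_0$. Then A3 holds. Set $\Delta=\sigma_i\epsilon$ at $v_i$ and $\Delta=0$ at $v_i'$, where

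$$
\epsilon=\tfrac16\min\{1,\sqrt{p/n},\Lambda\sqrt{p/N}\}.
$$

Again $d_\sigma$ has zero gap. The mean of $\Gamma$ in stratum $i$ of the incomplete trial is $\sigma_i\epsilon/(\Lambda+1)$. That trial contributes at most $16N\epsilon^2/(3p\Lambda^2)<1/4$ to the divergence. Each error costs at least $\epsilon/(2p)$, so the average regret is at least $\epsilon/8$.

**Family 3: the product term for $\Lambda\ge4$.** Keep the populations of Family 2. Set $\Delta=\sigma_i\epsilon$ at $v_i$ and $\Delta=-\sigma_i\epsilon/\Lambda$ at $v_i'$, where

$$
\epsilon=\tfrac16\min\{1,\sqrt{p/n},(\Lambda^2-1)\delta\}.
$$

Every stratum has mean effect zero in the incomplete trial, which is therefore uninformative. Decisions at the levels $v_i'$ change $\Psi_1$ by at most $\epsilon/\{\Lambda(\Lambda+1)\}\le\delta$, so A4 holds. By F4, the average of $\Psi_1(d_\sigma)-\Psi_1(\hat d)$, and hence of the regret, is at least

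$$
\frac\epsilon4\cdot\frac\Lambda{\Lambda+1}-\frac\epsilon{\Lambda(\Lambda+1)}\ge\frac\epsilon5-\frac\epsilon{20}\ge\frac\epsilon8.
$$

**Family 4: the product term for $1<\Lambda<4$.** Let $W=(i,\omega)$, where $\omega$ is an independent fair sign. Under $P_1$, let $V$ be uniform on $\{v_i,v_i'\}$ given $W$. Put $U=\omega$ if $V=v_i$ and $U=-\omega$ otherwise. With $\eta=1-1/\Lambda$ and $\epsilon=\frac16\min\{\sqrt{p/n},\eta\delta\}$, define

$$
\frac{dP_0}{dP_1}=1-\sigma_i\eta U,\qquad\Delta=\sigma_i\epsilon\,\mathbb 1(V=v_i)+\frac{\epsilon U}{2\eta}.
$$

Because $E_1[U\mid W]=0$, this defines a probability $P_0$ with the same law of $(W,X)$ as $P_1$. Assumption A3 holds because $1\pm\eta\in[1/\Lambda,\Lambda]$. Moreover,

$$
E_0[\Delta\mid W]=\frac{\sigma_i\epsilon}2-\frac{\eta\epsilon\omega}2-\frac{\sigma_i\epsilon}2=-\frac{\eta\epsilon\omega}2,
$$

so the incomplete trial is uninformative about $\sigma$. Since $E_1[U\mid i,V]=0$, every rule has

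$$
\Psi_1(d)=\frac\epsilon{2p}\sum_i\sigma_i\,d(x_i,v_i).
$$

Subadditivity of the positive part now gives $\operatorname{gap}(d_\sigma)\le\epsilon/(4\eta)\le\delta$. By F4, the average regret is at least $\epsilon/8$. In this range of $\Lambda$, we have $\eta\ge(\Lambda^2-1)/20$.

**Combining the families.** The minimax regret is at least $c\min\{1,\sqrt{p/n},t\}$ for each of $t=\sqrt{q/n}$, $t=\Lambda\sqrt{p/N}$ and $t=(\Lambda^2-1)\delta$. The largest of these three minima is at least $r/3$. $\square$

### S.6 Proof of Theorem 2

Condition on $\hat\pi$, and write $f_{d'}=\Gamma(d'-\hat\pi)$. By S.4 and F1, these functions have at most $(2nK^2+1)^q$ restrictions to $2n$ points. Fix $d\in\mathcal D$ and let $f=f_{d^{\hat\pi}}$. For a suitable $C_1$, F3 and the definition of $\hat d$ give, with probability at least $1-1/n$,

$$
E_1f_{\hat d}\ge\mathbb P_nf_{\hat d}-C_1\sqrt{\varepsilon\,\mathbb P_n|f_{\hat d}|}-C_1\varepsilon\ge\mathbb P_nf-C_1\sqrt{\varepsilon\,\mathbb P_n|f|}-C_1\varepsilon.
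$$

On the complementary event, the rightmost expression exceeds the leftmost by at most 2. Take expectations, using Jensen's inequality and $E_1|f|\le\rho(d)$, to obtain

$$
\mathbb E[\Psi_1(d^{\hat\pi})-\Psi_1(\hat d)]\le C\{\sqrt{\rho(d)\varepsilon}+\varepsilon\}.
$$

Lemmas 1 and 2 bound $\mathbb E[\Psi_1(d)-\Psi_1(d^{\hat\pi})]$ by the remaining terms. $\square$

### S.7 Proof of Theorem 3

For the upper bounds, we may assume $\varepsilon_0,\varepsilon_1\le1$. Fix $d^\circ\in\mathcal D$, and let $\tilde d$ be the rule selected from its group. By F1, the contrasts $\gamma_d$ have at most $(2t+1)^q$ restrictions to $t$ points. In particular, there are at most $(2n+1)^q$ groups.

We apply F3 three times. The total failure probability is at most $C(\varepsilon_0+\varepsilon_1)$, and its contribution is absorbed in the stated bounds because $R\le1$.

First, apply F3 to $\mathbb 1(\gamma_d\ne\gamma_{d^\circ})$ on the first half of the complete trial. The sample mean is zero for $\tilde d$, so

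$$
P_1(\gamma_{\tilde d}\ne\gamma_{d^\circ})\le C\varepsilon_1. \tag{6}
$$

Second, apply it to $\Gamma(h_{d^\circ}-h_d)$, $d\in\mathcal D$, in the incomplete trial. The sample mean is nonpositive for $\tilde d$. Together with (3), (6) and A3, this gives

$$
\Psi_0(d^\circ)-\Psi_0(\tilde d)\le C\Big\{\sqrt{\varepsilon_0P_0(h_{\tilde d}\ne h_{d^\circ})}+\varepsilon_0+\Lambda\varepsilon_1\Big\}. \tag{7}
$$

Third, condition on the selected rules and apply it to $\Gamma(d^\circ-d)$ for those rules on the second half. Since $\hat d$ maximizes the sample value,

$$
R(\hat d)\le R(\tilde d)+C\Big\{\sqrt{\varepsilon_1P_1(\hat d\ne d^\circ)}+\sqrt{\varepsilon_1P_1(\tilde d\ne d^\circ)}+\varepsilon_1\Big\}. \tag{8}
$$

*Part 1.* Bound the probabilities in (7) and (8) by one, and apply Lemma 2 to $d^\circ$ and $\tilde d$. Take expectations and let $\Psi_1(d^\circ)$ approach its supremum.

*Part 2.* Here constants may depend on $\alpha$, $M$ and $\Lambda$. Choose $d^\circ$ with zero gap. For every rule $d$ and every $t>0$,

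$$
R(d)=E_1\big[|\Delta|\mathbb 1(d\ne d^\circ)\big]\ge t\{P_1(d\ne d^\circ)-Mt^\alpha\}.
$$

Optimizing over $t$ gives $P_1(d\ne d^\circ)\le CR(d)^\theta$, where $\theta=\alpha/(1+\alpha)$. By (3), (6) and A3, it follows that $P_0(h_{\tilde d}\ne h_{d^\circ})\le C\{R(\tilde d)^\theta+\varepsilon_1\}$. Lemma 2 and (7) then yield

$$
R(\tilde d)\le C\Big\{\sqrt{\varepsilon_0R(\tilde d)^\theta}+\varepsilon_0+\varepsilon_1\Big\}.
$$

Since $1/(2-\theta)=\kappa$, Young's inequality gives $C\sqrt{\varepsilon R^\theta}\le R/2+C'\varepsilon^\kappa$. Thus $R(\tilde d)\le C(\varepsilon_0^\kappa+\varepsilon_1)$. The same inequality applied to (8) gives $R(\hat d)\le C\{R(\tilde d)+\varepsilon_1^\kappa\}$.

*Part 3.* Since $q>100$, Lemma S1 gives $m\ge2$. Its rules shatter one point from each triple, so also $p\ge2$.

Modify Family 1 by fixing $\sigma_m=1$. Spread mass $\epsilon^\alpha$ evenly over the first $m-1$ strata. Put the remaining mass at $(W,X,V)=(m,x_m,v_m)$, with $\Delta=1$ there. The rule $d_\sigma$ has zero gap, and A5 holds because $|\Delta|\ge\epsilon$ everywhere and $|\Delta|<1$ only on a set of mass $\epsilon^\alpha$.

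The divergence between neighboring laws is at most $16n\epsilon^{2+\alpha}/\{3(m-1)\}$. Take

$$
\epsilon=\frac16\min\left\{1,\left(\frac{m-1}n\right)^{1/(2+\alpha)}\right\}.
$$

By F4, the average regret is at least $\epsilon^{1+\alpha}/8\ge c_\alpha\min\{1,(q/n)^\kappa\}$.

For the other term, repeat this construction with $p$ shattered points. Take $V=v_i$ in both trials and $\Delta=\sigma_i\epsilon$ in the first $p-1$ strata. The calculation holds with $p$ in place of $m$ and $n+N\le2N$ in place of $n$, and gives $c_\alpha\min\{1,(p/N)^\kappa\}$. The larger of the two bounds proves the claim. $\square$

### S.8 Proof of Proposition 1

The upper bound is F2 applied to the complete trial. For the lower bound, let $P_0=P_1$ be uniform on $p$ shattered points $(x_i,v_i)$. At the $i$th point, set $\Pr(Y_a=1)=1/2+a\sigma_i\epsilon$, where $\epsilon=\frac16\min\{1,\sqrt{p/n}\}$. Some rule in $\mathcal D$ has zero gap, and the law of the incomplete trial does not depend on $\sigma$. The divergence between neighboring laws is at most $32n\epsilon^2/(3p)<1/2$. By F4, the average regret is at least $\epsilon/4$. $\square$
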